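\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\OPT}{\operatorname{OPT}_{\mathrm{on}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\reg}{\operatorname{Reg}}
\newcommand{\hist}{\mathcal H}
\newcommand{\Aml}{A^{\mathrm{ml}}}
\newcommand{\Ageo}{A^{\mathrm{geo}}}

\title{\bfseries Bounded Minimax Regret for Online Matching\\in Growing Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A tree grows to $n$ vertices by uniform--preferential attachment with an unknown mixture parameter $\theta\in[0,1]$, and each edge must be added to a matching or discarded on arrival. Ga\l{}\k{a}zka and Wdowicka bounded the regret against an online oracle knowing $\theta$ by $O(\sqrt n\log^2n)$ and left the minimax rate open. We prove that the rate is $\Theta(1)$. A policy that discards about $n^{2/3}$ initial edges and then follows maximum-likelihood thresholds loses at most an absolute constant, for every horizon and every parameter. Its arithmetic cost and storage have the same order as those of the earlier policy, whose worst-case regret we show to be unbounded. We also identify the exact constant away from uniform attachment. For $0<\theta<1$ the regret of the new policy converges to a positive number $\Gamma(\theta)$, given by a scaling limit of the Bellman recursion and the Fisher information. On every interval $[a,b]\subset(0,1]$ with $a<b$, the minimax regret converges to $\sup_{[a,b]}\Gamma$, and the same policy attains this limit.
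\end{abstract}

\section{Introduction}

In a growing tree, accepting an edge yields one unit now and uses up two vertices that might have been matched later. How long a vertex should be kept free depends on how strongly degree attracts new children. When this strength is unknown, it has to be learned from the tree on which the matching is being built.

\citet{gw2026} posed this problem for the uniform--preferential law $P_\theta$, $\theta\in[0,1]$. Let $\OPT(P_\theta)$ be the largest expected matching size achievable by an online policy that knows $\theta$. For a possibly randomised policy $A$ that knows only the horizon $n$, with final matching $M_n^A$, put
\[
 \reg_n(A,\theta)=\OPT(P_\theta)-\E_\theta|M_n^A|,\qquad
 \mathfrak R_n(J)=\inf_A\sup_{\theta\in J}\reg_n(A,\theta),\qquad
 \mathfrak R_n=\mathfrak R_n([0,1]).
\]
Their Theorem~7.3 gives $\mathfrak R_n=O(\sqrt n\log^2n)$ through a geometric-update policy $\Ageo$, and they leave the true order open. We show that the cost of not knowing $\theta$ does not grow with $n$.

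\subsection{Main results}
We prove three groups of results.
\begin{enumerate}
\item \emph{Bounded regret.} An explicit policy $\Aml$ satisfies
\[
 \sup_{n\geq8}\ \sup_{\theta\in[0,1]}\reg_n(\Aml,\theta)<\infty
\]
and uses $O(n^2\log n)$ arithmetic operations and $O(n)$ storage (Theorem~\ref{thm:bounded}). A change of policy is necessary, because the worst-case regret of $\Ageo$ is $\Omega(\log^2n)$ (Proposition~\ref{prop:geo}).
\item \emph{Sharpness and the exact constant.} For the positive function $\Gamma$ defined in \eqref{eq:Gamma} and all $0<a<b\leq1$,
\[
 \lim_{n\to\infty}\mathfrak R_n([a,b])
 =\lim_{n\to\infty}\sup_{\theta\in[a,b]}\reg_n(\Aml,\theta)
 =\sup_{\theta\in[a,b]}\Gamma(\theta)
\]
(Theorem~\ref{thm:exact}). In particular, $\mathfrak R_n=\Theta(1)$.
\item \emph{Quadratic calibration.} Following the optimal policy for a wrong parameter $\lambda$ costs $O(1+n|\theta-\lambda|^2)$, uniformly in $\theta,\lambda\in[0,1]$ (Theorem~\ref{thm:calibration}). The previous bound was of order $n|\theta-\lambda|$.
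\end{enumerate}

\subsection{Structure of the argument}
For each parent degree, the oracle switches once from rejecting to accepting. An estimation error $\delta$ changes about $n\delta$ decisions near the switch, and each of these costs about $\delta$. The loss is therefore of order $n\delta^2$, which is bounded when $\delta\asymp n^{-1/2}$.

The difficulty is to make this uniform. As $\theta\to0$, the switches move towards the start of the process, where little has been observed and the advantage of accepting changes very slowly. As $\theta\to1$, the parent degree has a heavy tail. Section~\ref{sec:margins} proves the deterministic estimates that handle both ends, and Sections~\ref{sec:calibration} and~\ref{sec:learning} turn them into upper bounds. Section~\ref{sec:limit} constructs the scaling limit, and Section~\ref{sec:sharp} proves the matching lower bound.

\subsection{Related work}
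The closest work is \citet{gw2026}. We use their model, their separable value function, their regret decomposition and the estimates collected in Proposition~\ref{prop:gw}. They also introduced pilot phases and repeated re-estimation for this problem, and their discussion suggests examining how often the decision margin is small. We know of no later improvement of their bound. \citet{acan2019} study the greedy matching in attachment graphs. \citet{bosek2026} show that $4/7$ is the optimal competitive ratio for adversarial forests, a result about a different benchmark.

It is well known that plug-in decisions converge faster than the underlying estimates when small margins are rare. See \citet{audibert2007} for classification and \citet{goldenshluger2009} for a bandit problem in which the margin behaviour decides whether regret is finite. These works assume a margin condition. Here it has to be derived from an infinite system of Bellman prices, and it degenerates at $\theta=0$.

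\citet{hirano2009} establish local asymptotic optimality of efficient plug-in rules for a single binary decision. Section~\ref{sec:sharp} applies that Gaussian-limit idea near every switching time. \citet{gao2017,gao2022} prove asymptotic normality of maximum likelihood in preferential attachment models, and the first paper also proves efficiency in the affine case. Lemma~\ref{lem:lan} adapts their martingale argument to the present kernel and to moving parameters.

\section{Model and Bellman structure}\label{sec:model}

Let $n\geq8$. The initial tree $T_2$ is a single \emph{seed} edge, which is offered first. At \emph{step} $t=2,\ldots,n-1$, vertex $t+1$ joins $T_t$. It selects each vertex of degree $d$ as its parent with probability
\[
 q_t(d)=\frac{1-\theta}{t}+\frac{\theta d}{2(t-1)}.
\]
If the parent is free, that is, unmatched, the policy may accept the new edge. Decisions are final and have no effect on the growth. We write $\hist_t$ for the history up to $T_t$, $L_t$ for the number of degree-one vertices of $T_t$, and $D_t$ for the degree in $T_t$ of the parent selected at step $t$.

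A dot denotes differentiation in $\theta$, and $y^-=\max\{-y,0\}$. Until the end of Section~\ref{sec:learning}, $c$ and $C$ denote positive absolute constants that may change from line to line. For $1\leq d<t$, direct calculation gives
\begin{equation}\label{eq:q}
 \begin{gathered}
 q_t(d)=\frac1t+\theta\dot q_t(d),\qquad |\dot q_t(d)|\leq\frac d{2t},\qquad
 \frac{\theta d}{2(t-1)}\leq q_t(d)\leq d\,q_t(1),\\
 \frac1{2(t-1)}\leq q_t(1)\leq\frac1t\leq q_t(2)\leq\frac1{t-1}.
 \end{gathered}
\end{equation}
The \emph{prices} $b_t(d)=b_t^\theta(d)$, $1\leq d<t\leq n$, are defined by $b_n(d)=0$ and
\begin{equation}\label{eq:b}
 b_t(d)=b_{t+1}(d)+q_t(d)h_t(d),\qquad
 h_t(d)=\max\{b_{t+1}(d+1),1-b_{t+1}(1)\}-b_{t+1}(d).
\end{equation}
Put $\omega_t=\sum_{r=t+1}^{n-1}\frac1{2(r-1)}$, so that $2\omega_t\leq1+\log(n/t)$.

\begin{proposition}[\citealp{gw2026}]\label{prop:gw}
Let $\theta,\lambda\in[0,1]$.
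\begin{enumerate}
\item[(a)] The optimal expected number of edges accepted after time $t$ is a state-independent constant plus the sum of $b_t(\deg v)$ over the free vertices $v$. The prices lie in $[0,1]$ and are nondecreasing in $d$, and $0\leq h_t(d)\leq1$.
\item[(b)] $|b_{t+1}^\theta(d)-b_{t+1}^\lambda(d)|\leq|\theta-\lambda|(d+1)(e^{\omega_t}-1)$.
\item[(c)] Given $T_t$, the total-variation distance between the parent distributions for $\theta$ and $\lambda$ equals $|\theta-\lambda|L_t(t-2)/(2t(t-1))$.
\item[(d)] $P_\theta(L_t<t/4)\leq2e^{-t/8}$ for $t\geq4$.
\end{enumerate}
\end{proposition}

In that paper, (a) is Proposition~2.2 with Lemma~3.1, (b) follows from Lemma~7.1, and (c) is Proposition~5.1. Part (d) combines the tail bound of Lemma~6.1 with the inequality $\E_\theta L_t\geq t/2$ from its proof.

Define the \emph{margin}
\[
 \Delta_t(d)=\Delta_t(d;\theta)=1-b_{t+1}(d+1)-b_{t+1}(1),\qquad 0\leq d<t<n.
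\]
It belongs to $[-1,1]$ and is nonincreasing in $d$. By \eqref{eq:b},
\begin{align}
 h_t(d)&=\Delta_t(d-1)+\Delta_t(d)^-,\label{eq:h}\\
 \Delta_t(d)-\Delta_{t-1}(d)&=q_t(d+1)h_t(d+1)+q_t(1)h_t(1).\label{eq:step}
\end{align}
For a free parent of degree $d$, the margin is the advantage of accepting over rejecting. The \emph{$\theta$-rule} accepts if and only if $\Delta_t(d;\theta)\geq0$. Under $P_\theta$, a \emph{mistake} is a decision at a free parent that differs from this rule. Telescoping the optimal value, as in the proof of Theorem~7.3 of \citet{gw2026}, gives for every policy
\begin{equation}\label{eq:identity}
 \reg_n(A,\theta)=g_{\mathrm{seed}}+\sum_{d\geq1}\sum_{t=d+1}^{n-1}R_{t,d},\qquad
 R_{t,d}=|\Delta_t(d;\theta)|\,P_\theta(D_t=d,\text{ mistake at step }t).
\end{equation}
Here $g_{\mathrm{seed}}\in[0,1]$ is the expected loss from the seed decision. Since $q_2(1)=1/2$, we have $2b_2(1)\geq1$. Hence $g_{\mathrm{seed}}=0$ for a policy that rejects the seed.

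\section{Decision margins}\label{sec:margins}

Write $x=t/n$, and set
\begin{equation}\label{eq:Pi}
 \mu_t=\frac{t(t-1)}{(n-1)(n-2)},\qquad
 \Pi_t=\prod_{r=t+1}^{n-1}(1-2q_r(1))=\mu_t\prod_{r=t+1}^{n-1}\Bigl(1+\frac\theta{r-1}\Bigr).
\end{equation}
Then $x^2/2\leq\mu_t\leq2x^2$. At $\theta=0$ the prices do not depend on $d$, and $b^0_{t+1}(d)=(1-\mu_t)/2$. Thus $\Delta_t(d;0)=\mu_t$.

\subsection{Switching times and the acceptance region}

Since $\Delta_{n-1}(d)=1$, the \emph{switching time} $s_d=\min\{t>d:\Delta_t(d)\geq0\}$ exists for $1\leq d\leq n-2$.

\begin{lemma}[Growth of the margin]\label{lem:slope}
We have $q_t(1)h_t(1)\geq t/(2n^2)$. The $\theta$-rule accepts degree $d$ exactly at the steps $t\geq s_d$. With $\bar s=s_d$ for $t\geq s_d$ and $\bar s=s_d-1$ for $d<t<s_d$,
\begin{equation}\label{eq:margin}
 |\Delta_t(d)|\geq\frac{|t^2-\bar s^2|}{4n^2}.
\end{equation}
\end{lemma}

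\begin{proof}
We have $h_{t-1}(1)=\max\{b_t(2)-b_t(1),1-2b_t(1)\}$, where $b_t(2)\geq b_{t+1}(2)$ and $b_t(1)=b_{t+1}(1)+q_t(1)h_t(1)$. Hence
\[
 h_{t-1}(1)\geq(1-2q_t(1))h_t(1)\geq(1-2/t)h_t(1).
\]
As $h_{n-1}(1)=1$, this gives $h_t(1)\geq\mu_t$, and \eqref{eq:q} yields the first claim. By \eqref{eq:step}, $\Delta_t(d)-t^2/(4n^2)$ is then nondecreasing in $t$. The other claims follow.
\end{proof}

\begin{lemma}[Acceptance region]\label{lem:accept}
Suppose that $d\geq1$ and $\Delta_t(d;\theta)\geq0$. Then $h_r(1)=\Delta_r(0)=\Pi_r$ for all $r\geq t$, and
\begin{equation}\label{eq:accept}
 \Pi_t\leq15x^2,\qquad \theta\leq17x,\qquad
 \theta(d+1)\omega_t\leq\log\frac{4(d+1)}{x^2}.
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity gives $\Delta_r(1)\geq0$ for $r\geq t$. So $h_r(1)=\Delta_r(0)$ by \eqref{eq:h}, and \eqref{eq:step} identifies this value as $\Pi_r$.

Let $y_r=\Delta_r(0)-\Delta_r(1)$. For $r>t$, the inequality $h_r(2)\geq\Pi_r-y_r$ and \eqref{eq:step} give
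\[
 y_{r-1}\geq(1-q_r(2))y_r+(q_r(2)-q_r(1))\Pi_r
 \geq\frac{r-2}{r-1}\,y_r+\frac{\theta\Pi_r}{2(r-1)}.
\]
Divide by $r-2$ and sum. Since $y_t\leq\Pi_t$,
\begin{equation}\label{eq:key}
 \frac{\Pi_t}{t-1}\geq\frac\theta2\sum_{r=t+1}^{n-1}\frac{\Pi_r}{(r-1)(r-2)}.
\end{equation}
The ratio $\Pi_r/(r-1)$ is nondecreasing, because $2q_r(1)\geq1/(r-1)$. So \eqref{eq:key} implies $\theta\omega_t\leq1$, and \eqref{eq:Pi} gives $\Pi_t\leq e^2\mu_t\leq15x^2$. Inserting $\Pi_t\leq e^2\mu_t$ and $\Pi_r\geq\mu_r$ into \eqref{eq:key} gives $\theta(n-1-t)\leq2e^2t$. Hence $\theta n\leq17t$.

Finally, let $\varepsilon=\mu_t/(d+1)$. For $r>t$ we have $h_r(d+1)\geq\Delta_r(d)$ and $q_r(1)h_r(1)\geq\varepsilon q_r(d+1)$. Therefore
\[
 \Delta_{r-1}(d)+\varepsilon\leq(1-q_r(d+1))(\Delta_r(d)+\varepsilon).
\]
Iteration gives $\varepsilon\leq2\exp(-\theta(d+1)\omega_t)$, which implies the last inequality in \eqref{eq:accept}.
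\end{proof}

\subsection{Sensitivity near uniform attachment}

The bound in Proposition~\ref{prop:gw}(b) grows as $x\to0$. We need a bound that shrinks with $x$, down to the scale $x\asymp\theta$.

For fixed $n$, backward induction shows that the prices are continuous and piecewise polynomial in $\theta$, with finitely many pieces. Outside a finite set of parameters, therefore, every decision of the $\theta$-rule is locally constant in $\theta$. We call the parameters outside this set \emph{regular}. At a regular parameter,
\begin{equation}\label{eq:derivative}
 \dot b_s(d)=(1-q_s(d))\dot b_{s+1}(d)+\dot q_s(d)h_s(d)+q_s(d)\cdot
 \begin{cases}-\dot b_{s+1}(1),&\Delta_s(d)\geq0,\\ \dot b_{s+1}(d+1),&\Delta_s(d)<0.\end{cases}
\end{equation}

\begin{lemma}[Refined sensitivity]\label{lem:sensitivity}
For regular $\theta\leq1/4$ and $1\leq d<s\leq n$,
\[
 |\dot b_s(d)|\leq Cd^3\Bigl(\frac sn+\theta^2\frac ns\Bigr).
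\]
\end{lemma}

\begin{proof}
\emph{Accepting states.} Suppose that $\Delta_s(d)\geq0$, and let $s\leq r<n$. Then $\Delta_r(d)\geq0$, and Lemma~\ref{lem:accept} gives $h_r(d)=\Delta_r(d-1)\leq15(r/n)^2$. It also gives $b_{r+1}(1)=(1-\Pi_r)/2$ in a neighbourhood of $\theta$. By \eqref{eq:Pi},
\[
 |\dot b_{r+1}(1)|\leq\omega_r\Pi_r\leq C(r/n)^{3/2}.
\]
For $d=1$, \eqref{eq:derivative} now gives $|\dot b_s(1)|\leq C(s/n)^{3/2}$. For $d\geq2$ we have $1/r\leq q_r(d)\leq d/r$, so \eqref{eq:derivative} gives
\[
 \frac{|\dot b_r(d)|}{r-1}\leq\frac{|\dot b_{r+1}(d)|}{r}+\frac{Cd}{r^{1/2}n^{3/2}}.
\]
Summing over $r$, we find an absolute constant $K\geq1$ such that
\begin{equation}\label{eq:acc-sens}
 |\dot b_s(d)|\leq Kd\,s/n\qquad\text{whenever }\Delta_s(d)\geq0.
\end{equation}

\emph{All states.} Define
\[
 Y_s(d)=72K\theta(d+8)\frac ns,\qquad F_s(d)=K(d+8)\frac sn\max\{1,Y_s(d)^2\}.
\]
We prove $|\dot b_s(d)|\leq F_s(d)$ by backward induction on $s$, simultaneously for all regular $\theta\leq1/4$. This implies the lemma. The case $s=n$ is trivial, and \eqref{eq:acc-sens} covers accepting states. Suppose then that $\Delta_s(d)<0$.

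The function $F_{s+1}(j)$ is nondecreasing in $j$ and in $\theta$. Integrating the induction hypothesis from $0$ to $\theta$ gives
\[
 \Bigl|b_{s+1}(j)-\frac{1-\mu_s}2\Bigr|\leq\theta F_{s+1}(d+1),\qquad j\leq d+1.
\]
Since $\Delta_s(d)<0$ and $h_s(d)=b_{s+1}(d+1)-b_{s+1}(d)$, it follows that
\begin{equation}\label{eq:bootstrap}
 \mu_s<2\theta F_{s+1}(d+1),\qquad h_s(d)\leq2\theta F_{s+1}(d+1).
\end{equation}
Write $Y=Y_{s+1}(d+1)$. We have
\[
 \mu_s\geq\frac29\Bigl(\frac{s+1}n\Bigr)^2,\qquad
 2\theta F_{s+1}(d+1)=\frac1{36}\Bigl(\frac{s+1}n\Bigr)^2\max\{Y,Y^3\}.
\]
So \eqref{eq:bootstrap} forces $Y>2$, and hence $Y_s(d)>Y_{s+1}(d)>1$. With $\Psi=F_{s+1}(d)=72^2K^3\theta^2(d+8)^3n/(s+1)$, this gives
\[
 F_s(d)=\Bigl(1+\frac1s\Bigr)\Psi,\qquad
 F_{s+1}(d+1)\leq\Bigl(1+\frac4{d+8}\Bigr)\Psi\leq\frac32\Psi.
\]
We claim that $d\,h_s(d)\leq\Psi$. If $3\theta d\leq1$, this follows from \eqref{eq:bootstrap}. Otherwise $\Psi\geq d$, and it follows from $h_s(d)\leq1$. Also, $q_s(d)\leq(d+8)/(8s)$ by \eqref{eq:q}. Substituting in \eqref{eq:derivative},
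\[
 |\dot b_s(d)|\leq\Psi+q_s(d)\frac{4\Psi}{d+8}+\frac{d\,h_s(d)}{2s}
 \leq\Bigl(1+\frac1s\Bigr)\Psi=F_s(d).\qedhere
\]
\end{proof}

Define the degree weights $\Lambda_d=d^3$ if $\theta\leq1/8$, and $\Lambda_d=1+\log d$ if $\theta>1/8$.

\begin{proposition}[Cost of a disagreement]\label{prop:disagree}
Let $\theta,\lambda\in[0,1]$ and $\delta=|\theta-\lambda|$. If the $\theta$-rule and the $\lambda$-rule disagree at step $t$ and degree $d$, then
\begin{equation}\label{eq:disagree}
 |\Delta_t(d;\theta)|\leq C\Lambda_d\,\delta\Bigl(x+\frac{\delta^2}x\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
For $\delta\geq1/16$ the claim follows from $|\Delta_t|\leq1$ and $x+\delta^2/x\geq2\delta$. Let $\delta<1/16$. Disagreement implies $|\Delta_t(d;\theta)|\leq|\Delta_t(d;\theta)-\Delta_t(d;\lambda)|$. It also implies that Lemma~\ref{lem:accept} applies to one of the two parameters.

If $\theta\leq1/8$, both parameters are at most $\min\{1/4,17x+\delta\}$. Integrating Lemma~\ref{lem:sensitivity} between them proves \eqref{eq:disagree}.

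If $\theta>1/8$, both exceed $1/16$. Then \eqref{eq:accept} gives $x\geq1/272$, so $\omega_t\leq C$, and it gives $(d+1)\omega_t\leq C(1+\log d)$. By Proposition~\ref{prop:gw}(b), the margins differ by at most $\delta(d+4)\omega_te^{\omega_t}\leq C\Lambda_d\delta x$.
\end{proof}

\section{Quadratic calibration}\label{sec:calibration}

Put
\[
 q(d)=1-\theta+\frac{\theta d}2,\qquad
 \bar p_d=\prod_{j=1}^d\frac{q(j)}{1+q(j)},\qquad p_d=\frac{\bar p_d}{q(d)},
\]
and let $N_t(d)$ count the vertices of degree $d$ in $T_t$.

\begin{lemma}[Parent degrees]\label{lem:parent}
Uniformly in $t$ and $\theta$,
\[
 P_\theta(D_t=d)\leq4\bar p_d\leq Cd^{-2},\qquad \bar p_d^{\,3/4}\Lambda_d^3\leq Cd^{-5/4}.
\]
\end{lemma}

\begin{proof}
We show by induction on $t$ that $\nu_t(d):=\E_\theta N_t(d)\leq4(t-1)p_d$. This is immediate for $t=2$, for $d\geq t$, and for $d=1$, since $p_1\geq1/2$. For $2\leq d\leq t$,
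\[
 \nu_{t+1}(d)=(1-q_t(d))\nu_t(d)+q_t(d-1)\nu_t(d-1),
\]
with nonnegative coefficients. Now $(t-1)q_t(j)=q(j)-(1-\theta)/t$ and $q(d-1)p_{d-1}=(1+q(d))p_d$. Thus
\[
 \nu_{t+1}(d)\leq4tp_d-\frac{4(1-\theta)}t(p_{d-1}-p_d)\leq4tp_d.
\]
Consequently $P_\theta(D_t=d)=q_t(d)\nu_t(d)\leq4\bar p_d$.

For $j\geq2$, $q(j)$ is nondecreasing in $\theta$. Hence $\bar p_d\leq\prod_{j=2}^d\frac j{j+2}\leq Cd^{-2}$ for all $\theta$, and $\bar p_d\leq\prod_{j=2}^d\frac{j+14}{j+30}\leq Cd^{-16}$ for $\theta\leq1/8$. These two bounds give the last inequality.
\end{proof}

\begin{theorem}[Quadratic loss]\label{thm:calibration}
Let $\pi_\lambda$ follow the $\lambda$-rule, with either seed decision. For all $\theta,\lambda\in[0,1]$,
\[
 \reg_n(\pi_\lambda,\theta)\leq C(1+n|\theta-\lambda|^2).
\]
\end{theorem}

\begin{proof}
Fix $d$, and sum $|\Delta_t(d;\theta)|$ over the steps at which the two rules disagree. For $t\leq\delta n$, \eqref{eq:disagree} and $|\Delta_t|\leq1$ bound each term by $C(\Lambda_d\delta^3n/t)^{1/2}$. These terms total at most $C\Lambda_dn\delta^2$. For $t>\delta n$, each term is at most $C\Lambda_d\delta x$, and \eqref{eq:margin} forces $|t-\bar s|\leq C\Lambda_d\delta n$. These terms total at most $C\Lambda_d^2(\delta+n\delta^2)$. Multiply by $4\bar p_d$, sum over $d$, and use \eqref{eq:identity} and Lemma~\ref{lem:parent}.
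\end{proof}

\section{Learning with bounded regret}\label{sec:learning}

\subsection{The estimator}

For $k\geq4$, the log-likelihood $\lambda\mapsto\sum_{t=2}^{k-1}\log q_t^\lambda(D_t)$ is strictly concave, because $\dot q_3(D_3)\neq0$. Let $\widetilde\theta_k$ be its maximiser on $[0,1]$. Bisection on the derivative finds $\widehat\theta_k\in[0,1]$ with $|\widehat\theta_k-\widetilde\theta_k|\leq1/n$ in $O(k\log n)$ operations. The following tail bound uses the classical Hellinger-affinity argument.

\begin{lemma}[Uniform concentration]\label{lem:mle}
For $k\geq4$, $\theta\in[0,1]$ and $u>0$, we have $P_\theta(|\widetilde\theta_k-\theta|\geq u)\leq Ce^{-cku^2}$.
\end{lemma}

\begin{proof}
We may assume $k\geq8$ and $u\leq1$. By concavity, $\widetilde\theta_k\geq\theta+u$ implies that $\lambda=\theta+u\leq1$ and that the likelihood ratio $\mathcal L$ of $P_\lambda$ to $P_\theta$ on $\hist_k$ is at least one. Let $\varrho_t$ be the Hellinger affinity of the two parent distributions given $T_t$, and let $\TV_t$ be their total-variation distance. Then $\varrho_t\leq\exp(-\TV_t^2/2)$, and successive conditioning shows that $\sqrt{\mathcal L}/\prod_{t<k}\varrho_t$ has mean one.

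Put $j=\lceil k/2\rceil$. The sequence $L_t$ is nondecreasing. On $\{L_j\geq j/4\}$, Proposition~\ref{prop:gw}(c) therefore gives $\TV_t\geq u/32$ for $j\leq t<k$. By Markov's inequality and Proposition~\ref{prop:gw}(d),
\[
 P_\theta(\mathcal L\geq1)\leq e^{-(k-j)u^2/2048}+2e^{-j/8}.
\]
The lower tail is treated in the same way.
\end{proof}

\subsection{The policy and its regret}

Define update times by
\[
 k_0=\lceil n^{2/3}\rceil,\qquad k_{i+1}=k_i+\min\{k_i,\lceil n/\log n\rceil\}.
\]
For $t\geq k_0$, let $\kappa(t)$ be the last update time not exceeding $t$. Thus $\kappa(t)>t/2$ and $t-\kappa(t)\leq n/\log n$. The policy $\Aml$ rejects the seed and rejects at all steps $t<k_0$. At each step $t\geq k_0$ it applies the $\widehat\theta_{\kappa(t)}$-rule.

\begin{theorem}[Bounded regret]\label{thm:bounded}
There is an absolute constant $C$ such that
\[
 \reg_n(\Aml,\theta)\leq C\qquad\text{for all }n\geq8\text{ and }\theta\in[0,1].
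\]
The policy needs $O(n^2\log n)$ arithmetic operations and $O(n)$ storage.
\end{theorem}

\begin{proof}
We bound the terms of \eqref{eq:identity}. The seed costs nothing. A mistake at a step $t<k_0$ is a rejection with nonnegative margin. By Lemma~\ref{lem:accept} it costs at most $\Delta_t(0)\leq15(t/n)^2$. These steps contribute at most $5k_0^3/n^2\leq C$.

Let $t\geq k_0$ and $\xi_t=\sqrt t\,|\widehat\theta_{\kappa(t)}-\theta|$. By Lemma~\ref{lem:mle}, each moment of $\xi_t$ is bounded uniformly in $n$, $t$ and $\theta$. Fix $d$ and put
\[
 y_t=\frac{n|\Delta_t(d;\theta)|}{\Lambda_d\sqrt t}.
\]
Since $t^3\geq n^2$, we have $x^{-2}\leq t$. Proposition~\ref{prop:disagree} then shows that the estimated and true rules can disagree at $(t,d)$ only if $y_t\leq C\xi_t(1+\xi_t^2)$. By Markov's inequality this event has probability at most $C(1+y_t)^{-12}$.

Any two events satisfy $P(E\cap E')\leq P(E)^{3/4}P(E')^{1/4}$. Applying this to $\{D_t=d\}$ and the disagreement event gives
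\[
 R_{t,d}\leq C\bar p_d^{\,3/4}\,\frac{\Lambda_d\sqrt t}n\,y_t(1+y_t)^{-3}.
\]
Let $v_t=t^{3/2}/(4n\Lambda_d)$. Since $|t^2-\bar s^2|/\sqrt t\geq|t^{3/2}-\bar s^{3/2}|$, \eqref{eq:margin} gives $y_t\geq|v_t-v_{\bar s}|$. Therefore
\begin{equation}\label{eq:envelope}
 R_{t,d}\leq C\bar p_d^{\,3/4}\,\frac{\Lambda_d\sqrt t}n\,(1+|v_t-v_{\bar s}|)^{-2}.
\end{equation}
Now $\sqrt t/(4n\Lambda_d)\leq v_t-v_{t-1}\leq1$, and $\bar s$ takes at most two values. Comparison with an integral yields
\[
 \sum_{t\geq k_0}R_{t,d}\leq C\bar p_d^{\,3/4}\Lambda_d^2\int_{\mathbb R}\frac{dv}{(1+|v|)^2}\leq Cd^{-5/4},
\]
by Lemma~\ref{lem:parent}. This is summable in $d$.

The number of updates is $O(\log n)$. Each requires one bisection and one pass through \eqref{eq:b}, hence $O(n^2)$ operations. It suffices to store two rows of prices, the switching times, the values $D_t$, and the degree and status of each vertex.
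\end{proof}

\subsection{The cost of trusting early estimates}

At each time $k=4,8,16,\ldots$, the policy $\Ageo$ of \citet{gw2026} solves $\E_\lambda L_k=L_k$ for $\lambda$, to accuracy $1/n$, and follows the $\lambda$-rule until time $2k$. The solution is clipped to $[0,1]$ and is taken to be $0$ when $L_k\leq\E_0L_k$.

\begin{proposition}[Unbounded regret of geometric updates]\label{prop:geo}
For all large $n$ and $\theta=300/\log n$, we have $\reg_n(\Ageo,\theta)\geq c\log^2n$.
\end{proposition}

\begin{proof}
Let $t\leq\sqrt n$. Follow a vertex that has degree one at time $t$, and collect $1-b_{r+1}(1)$ at the first step $r\geq0.9n$ at which it is selected, if there is one. By \eqref{eq:b}, $b_t(1)$ is at least the expected amount collected. For such $r$ we have $b_{r+1}(1)\leq\log(10/9)<0.11$. The vertex is selected at each step $r$ with conditional probability at least $1/(2r)$. So with probability $1-o(1)$ its degree reaches $\frac15\log n$ before time $0.9n$. From then on it is selected with probability at least $30/n$ per step. Hence $b_t(1)\geq0.89(1-e^{-3})-o(1)\geq3/4$. Every acceptance at a step $t\leq\sqrt n-1$ thus costs at least $1/2$.

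Let $k$ be the power of two in $[\log^2n,2\log^2n)$, and let $E=\{k/4\leq L_k\leq\E_0L_k\}$. Under $P_0$, $(L_k-\E_0L_k)/\sqrt k$ has a nondegenerate centred normal limit \citep{janson2005}, so $P_0(E)\to1/2$. Bounding each one-step relative entropy by the chi-square divergence, and using \eqref{eq:q} and $\bar p_d=2^{-d}$ at parameter zero, we obtain on $\hist_k$
\[
 \operatorname{KL}(P_0\,\|\,P_\theta)\leq\frac{\theta^2}2\sum_{t<k}\E_0D_t^2\leq Ck\theta^2\leq C.
\]
The left-hand side is at least $P_0(E)\log(1/P_\theta(E))-\log2$. Thus $P_\theta(E)\geq c$.

On $E$, the estimate $\lambda$ used at steps $k\leq t<2k$ is at most $1/n$. Lemma~\ref{lem:sensitivity} gives $\Delta_t(1;\lambda)\geq\mu_t-Ct/n^2>0$, so the policy accepts at every free leaf. Let $X$ be the size of its matching at time $2k$. At each of these $k$ steps there are at least $k/4-2X$ free leaves, each selected with probability at least $1/(4k)$. Hence $\E_\theta[X\mid E]\geq\frac14(k/4-2\E_\theta[X\mid E])$, that is, $\E_\theta[X\mid E]\geq k/24$. Now apply \eqref{eq:identity}.
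\end{proof}

\section{The scaling limit}\label{sec:limit}

From now on, fix $\theta\in(0,1]$ and a sequence $\theta_n\to\theta$ in $(0,1]$. Unless stated otherwise, probabilities, prices and switching times at horizon $n$ refer to $\theta_n$, while $q(d)$ and $p_d$ refer to $\theta$. Constants may now depend on $\theta$. All arguments apply equally along subsequences of horizons.

\subsection{Limiting prices}

We use the backward time $\tau=\log(n/t)$. For functions $B_d(\tau)$, $d\geq1$, write $m_d=1-B_d-B_1$ and $H_d=m_d+m_{d+1}^-$. With $\dot q(d)=d/2-1$, consider the systems
\begin{align}
 B_d'&=q(d)H_d,&B_d(0)&=0,\label{eq:B}\\
 W_d'&=\dot q(d)H_d+q(d)\bigl(\ind_{\{\tau>\tau_d\}}W_{d+1}-\ind_{\{\tau<\tau_d\}}W_1-W_d\bigr),&W_d(0)&=0,\label{eq:W}
\end{align}
both understood in integrated form. Here $\tau_d$ denotes the zero of $m_{d+1}$.

\begin{lemma}[Convergence of prices and derivatives]\label{lem:limit}
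System \eqref{eq:B} has a unique solution with values in $[0,1]$. Each $m_{d+1}$ has strictly negative derivative and a unique zero $\tau_d\in(0,\tau_1]$. System \eqref{eq:W} has a unique solution that is $O(d)$ uniformly on bounded intervals.

If $\lambda_n\to\theta$ and $t/n\to e^{-\tau}$, then $b_t^{\lambda_n}(d)\to B_d(\tau)$. If each $\lambda_n$ is regular for horizon $n$, then also $\dot b_t^{\lambda_n}(d)\to W_d(\tau)$.
\end{lemma}

\begin{proof}
For either system, the absolute differences $e_d$ between two solutions satisfy
\[
 e_d(\tau)\leq\int_0^\tau q(d)e^{-q(d)(\tau-\sigma)}\max\{e_{d+1}(\sigma),e_1(\sigma)\}\,d\sigma.
\]
Let $N$ be the supremum of $e^{-2\tau}e_d(\tau)/((d+1)(d+2))$ over $d\geq1$ and $\tau\leq T$. If $N>0$, it is attained at some $d$, because $e_d=O(d)$. The inequality then gives
\[
 N\leq N\,\frac{q(d)(d+3)}{(q(d)+2)(d+1)}<N,
\]
since $q(d)<d+1$. This contradiction proves uniqueness.

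Interpolate $b_t^{\lambda_n}(d)$ linearly between the points $\tau=\log(n/t)$. For fixed $d$, uniformly in $\tau\leq T$,
\[
 q_t(d)=(q(d)+o(1))\log(1+1/t),\qquad \dot q_t(d)=(\dot q(d)+o(1))\log(1+1/t).
\]
The interpolants are therefore equi-Lipschitz for each $d$. By the Arzel\`a--Ascoli theorem and a diagonal argument, every subsequence has a further subsequence converging locally uniformly for all $d$. The limit solves \eqref{eq:B}, by \eqref{eq:b}. Uniqueness gives convergence of the whole sequence.

Lemma~\ref{lem:slope} yields $m_{d+1}'\leq-q(1)H_1\leq-e^{-2\tau}/2$. We have $m_{d+1}(0)=1$, and Lemma~\ref{lem:accept} gives $m_{d+1}(\tau)\leq0$ when $e^{-\tau}<\theta/17$. So there is exactly one zero, and $\tau_d\leq\tau_1$ because $m_{d+1}\leq m_2$.

It follows that the decision at degree $d$ converges at every $\tau\neq\tau_d$. Proposition~\ref{prop:gw}(b) bounds $|\dot b_t(d)|$ by $C_T(d+1)$ for $\tau\leq T$. The same compactness argument, applied to \eqref{eq:derivative}, proves the assertions about $W$.
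\end{proof}

Define
\begin{equation}\label{eq:constants}
 x_d=e^{-\tau_d},\qquad \alpha_d=-\frac{m_{d+1}'(\tau_d)}{x_d}>0,\qquad G_d=W_{d+1}(\tau_d)+W_1(\tau_d).
\end{equation}

\begin{corollary}[Local form of the margin]\label{cor:local}
Fix $d$ and put $t(u)=s_d+\lfloor u\sqrt n\rfloor$. Then $s_d/n\to x_d$. Moreover, uniformly for bounded $u$ and $z$ with $\theta_n+z/\sqrt n\in[0,1]$,
\[
 \sqrt n\,\Delta_{t(u)}\bigl(d;\theta_n+z/\sqrt n\bigr)=\alpha_du-G_dz+o(1).
\]
\end{corollary}

\begin{proof}
The first claim holds because $m_{d+1}$ changes sign at $\tau_d$. Whenever $t/n\to x_d$, \eqref{eq:step} gives $n(\Delta_t(d)-\Delta_{t-1}(d))\to\alpha_d$, and $\dot\Delta_t(d;\lambda_n)\to-G_d$ for regular $\lambda_n\to\theta$. In particular, $\Delta_{s_d}(d)=O(1/n)$. Sum the increments in $t$ and integrate the derivative in the parameter.
\end{proof}

The lower bound requires that at least one switching time moves to first order with $\theta$.

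\begin{lemma}[Nondegeneracy]\label{lem:nondeg}
For every $\theta\in(0,1]$, we have $G_d>0$ for all sufficiently large $d$.
\end{lemma}

\begin{proof}
On $[0,\tau_1]$, \eqref{eq:B} and \eqref{eq:W} give $H_1=e^{-2q(1)\tau}$ and $W_1=-\tau H_1/2$. Put $w_j=W_j+W_1$ and $(\mathcal Gf)_j=q(j)(\ind_{\{\tau>\tau_j\}}f_{j+1}-f_j)$. On this interval,
\[
 m_j'=(\mathcal Gm)_j-q(1)H_1,\qquad
 w_j'=(\mathcal Gw)_j+\dot q(j)H_j+\bigl(q(1)\tau-\tfrac12\bigr)H_1.
\]
Let $X_\sigma$ start in state $d+1$ at $\sigma=\tau_d$, with $\sigma$ running down to $0$. In state $j$ it is hit at rate $q(j)$. A hit moves it to $j+1$ if $\sigma>\tau_j$, and kills it otherwise. Let $S(\sigma)$ be the probability that it is alive at $\sigma$. This is nondecreasing in $\sigma$. Functions of $X$ are taken to be zero after killing.

The process is dominated by a linear birth process, which has all moments, so Dynkin's formula applies to $m$ and $w$. Using $m_{d+1}(\tau_d)=0$ and $w_j(0)=0$, we obtain
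\begin{align}
 \E\,m_{X_\sigma}(\sigma)&=\int_\sigma^{\tau_d}q(1)H_1(r)S(r)\,dr,\label{eq:dynkin}\\
 G_d&=\int_0^{\tau_d}\Bigl(\E\bigl[\dot q(X_\sigma)H_{X_\sigma}(\sigma)\bigr]
   +\bigl(q(1)\sigma-\tfrac12\bigr)H_1(\sigma)S(\sigma)\Bigr)d\sigma.\notag
\end{align}
For $j\geq d+1$ we have $\dot q(j)H_j\geq\frac{d-1}2H_j\geq\frac{d-1}2m_j$. Substituting \eqref{eq:dynkin} and exchanging the integrals gives
\[
 G_d\geq\frac12\int_0^{\tau_d}\bigl((d+1)q(1)\sigma-1\bigr)H_1(\sigma)S(\sigma)\,d\sigma
 \geq\frac12\Bigl(\frac{(d+1)\tau_d}4e^{-2\tau_1}-1\Bigr)\int_0^{\tau_d}S(\sigma)\,d\sigma.
\]
The last step uses $q(1)\geq1/2$, $e^{-2\tau_1}\leq H_1\leq1$, and $\int\sigma S\geq\frac12\tau_d\int S$, which holds because $S$ is nondecreasing.

At $\sigma=0$, \eqref{eq:dynkin} gives $S(0)\leq\tau_d$. The event of no hit gives $S(0)\geq e^{-q(d+1)\tau_d}$. If $d\tau_d$ were bounded along a subsequence, the upper bound would tend to zero and the lower bound would not. Hence $d\tau_d\to\infty$, and the lemma follows.
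\end{proof}

\subsection{Free vertices at a switching time}

For $0<x\leq1$, define $f_1(x)=x/(1+q(1))$ and
\begin{equation}\label{eq:f}
 f_d(x)=q(d-1)\int_0^{\min\{x,x_{d-1}\}}\Bigl(\frac yx\Bigr)^{q(d)}f_{d-1}(y)\,\frac{dy}y\qquad(d\geq2).
\end{equation}
Put $\rho_d=q(d)f_d(x_d)/x_d>0$ for $d\geq1$. Let $U_t(d)$ be the number of free vertices of degree $d$ just before step $t$.

\begin{lemma}[Degree counts]\label{lem:free}
Fix $d$. If $t/n\to x>0$, then $N_t(d)/t\to p_d$ in $L^1$. If $t/n\to x_d$ and the policies $A_n$ satisfy $\reg_n(A_n,\theta_n)=O(1)$, then $q_t(d)U_t(d)\to\rho_d$ in probability.
\end{lemma}

\begin{proof}
Let $Z_t(d)$ count the vertices of degree $d$ in $T_t$ whose degree rose from $j$ to $j+1$ at a step before $s_j$, for each $j<d$. This count depends only on the graph history. It satisfies
\[
 Z_{t+1}(d)=(1-q_t(d))Z_t(d)+J_t+\zeta_{t+1}.
\]
Here the $\zeta_t$ are bounded martingale differences, $J_t=1$ for $d=1$, and $J_t=\ind_{\{t<s_{d-1}\}}q_t(d-1)Z_t(d-1)\in[0,1]$ for $d\geq2$.

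Unroll the recursion. The weights $\prod_{j=r+1}^{t-1}(1-q_j(d))$ are deterministic, lie in $[0,1]$, and tend to $(y/x)^{q(d)}$ when $r/n\to y \in (0,x)$. The martingale part is thus $O(\sqrt n)$ in $L^2$. Induction on $d$ and dominated convergence give $Z_t(d)/n\to f_d(x)$ in $L^1$. Without the indicators, the same argument gives $N_t(d)/n\to xp_d$.

Let $Y$ be the number of mistakes made at steps $r$ with $D_r\leq d$ or $r<s_1$. Recall that $\Delta_r(D_r)\leq\Delta_r(1)<0$ for $r<s_1$. By \eqref{eq:margin}, each of these mistakes costs at least $c\varepsilon^2$, unless $r$ is within $\varepsilon n$ of one of $s_1,\ldots,s_d$. So \eqref{eq:identity} gives $\E Y\leq d(2\varepsilon n+1)+O(\varepsilon^{-2})$ for each fixed $\varepsilon>0$. Hence $\E Y=o(n)$.

Set aside the two seed vertices and the endpoints of these $Y$ edges, and consider any other vertex of degree $d\geq2$. If it is free, the edges to its children were all rejected without a mistake, so it is counted by $Z_t(d)$. Conversely, if it is counted, then it was born before step $s_1$. Its birth edge was therefore not accepted, and neither was any edge to a child. So it is free.

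For $d=1$, $Z_t(1)$ counts all leaves. A matched leaf that was not set aside was born at a step in $[s_1,t)$, and there are $o(n)$ such steps when $t/n\to x_1$. In both cases $\E|U_t(d)-Z_t(d)|=o(n)$, which completes the proof.
\end{proof}

\subsection{The likelihood}

The Fisher information per step is
\[
 I=I(\theta)=\sum_{d\geq1}p_d\frac{(d/2-1)^2}{q(d)}\in(0,\infty).
\]
Let $\mathcal L_k(z)$ be the likelihood ratio of $P_{\theta_n+z/\sqrt n}$ to $P_{\theta_n}$ on $\hist_k$.

\begin{lemma}[Local asymptotic normality]\label{lem:lan}
Let $k/n\to x\in(0,1]$. There are random variables $\Sigma_n$, converging in law to $N(0,xI)$, such that for each fixed admissible $z$,
\[
 \log\mathcal L_k(z)=z\Sigma_n-\tfrac12z^2xI+o_P(1),\qquad \E\mathcal L_k(z)^2=O(1).
\]
Furthermore,
\[
 \sqrt n(\widehat\theta_k-\theta_n)=\min\{\Sigma_n/(xI),\sqrt n(1-\theta_n)\}+o_P(1).
\]
\end{lemma}

\begin{proof}
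The scores $\chi_t=\dot q_t(D_t)/q_t(D_t)$ are martingale differences, and $|\chi_t|\leq1/\theta_n$ by \eqref{eq:q}. Since the kernel is affine in the parameter, $\mathcal L_k(z)=\prod_{t<k}(1+z\chi_t/\sqrt n)$. In particular, $\E\mathcal L_k(z)^2\leq e^{z^2/\theta_n^2}$.

The conditional variance of $\chi_t$ is $\sum_dN_t(d)\dot q_t(d)^2/q_t(d)$. By Lemma~\ref{lem:parent}, degrees above $D$ contribute $O(1/D)$ to its expectation. By Lemma~\ref{lem:free}, it therefore tends to $I$ in $L^1$ whenever $t/n$ has a positive limit. Hence $n^{-1}\sum_{t<k}\chi_t^2\to xI$ in probability. The martingale central limit theorem applies to $\Sigma_n=n^{-1/2}\sum_{t<k}\chi_t$.

Taylor expansion gives the formula for $\log\mathcal L_k$. It also shows that the derivative of $\log\mathcal L_k$ is $\Sigma_n-zxI+o_P(1)$, uniformly for bounded $z$. Concavity and the constraint $z\leq\sqrt n(1-\theta_n)$ give the last claim.
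\end{proof}

\section{Sharpness and the exact constant}\label{sec:sharp}

With the quantities from \eqref{eq:constants} and \eqref{eq:f}, define
\begin{equation}\label{eq:Gamma}
 \Gamma(\theta)=\frac1{2I(\theta)}\sum_{d\geq1}\frac{\rho_dG_d^2}{\alpha_dx_d}.
\end{equation}
By Lemma~\ref{lem:nondeg}, $\Gamma(\theta)>0$. Let $\Phi$ be the standard normal distribution function. We use the identities
\begin{equation}\label{eq:integrals}
 \int_0^\infty v\,\Phi(-\gamma v)\,dv=\frac1{4\gamma^2}\quad(\gamma>0),\qquad
 \sum_tR_{t,d}=\int_{\mathbb R}\sqrt n\,R_{t(u),d}\,du,
\end{equation}
where $R_{t,d}=0$ unless $d<t<n$.

\begin{proposition}[Local lower bound]\label{prop:lower}
Suppose that $\theta_n+n^{-1/4}\leq1$ for large $n$. Every sequence of policies $A_n$, randomised or not, satisfies
\[
 \liminf_{n\to\infty}\ \sup_{|\lambda-\theta_n|\leq n^{-1/4}}\reg_n(A_n,\lambda)\geq\Gamma(\theta).
\]
\end{proposition}

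\begin{proof}
We may pass to a subsequence that attains the lower limit and assume that the suprema are bounded. Lemma~\ref{lem:free} then applies. Fix $d$ with $G_d\neq0$, fix $u$, and write $t=t(u)$.

Condition on $\hist_t$ and on the internal randomness of the policy. Let $\varphi\in[0,1]$ be the fraction of free vertices of degree $d$ at which the policy would accept at step $t$, with $\varphi=0$ if there are none. The function $\varphi$ does not involve the true parameter. Under parameter $\lambda$,
\[
 R_{t,d}(\lambda)=|\Delta_t(d;\lambda)|\,\E_\lambda\bigl[q_t^\lambda(d)U_t(d)\psi\bigr],
\]
where $\psi=1-\varphi$ if $\Delta_t(d;\lambda)\geq0$, and $\psi=\varphi$ otherwise.

Put $z_0=\alpha_du/G_d$ and $\lambda_\pm=\theta_n+(z_0\pm v)/\sqrt n$ for a fixed $v>0$. By Corollary~\ref{cor:local}, $\sqrt n\,\Delta_t(d;\lambda_\pm)\to\mp G_dv$, so the two parameters call for opposite decisions. The second-moment bound in Lemma~\ref{lem:lan} transfers the convergence $q_t(d)U_t(d)\to\rho_d$ to both laws. The two error probabilities of any test sum to at least
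\[
 \E\min\{\mathcal L_t(z_0+v),\mathcal L_t(z_0-v)\}.
\]
By Lemma~\ref{lem:lan} and uniform integrability, this tends to $2\Phi(-v\sqrt{x_dI})$. Consequently,
\begin{equation}\label{eq:pair}
 \liminf_n\sqrt n\,\bigl(R_{t,d}(\lambda_+)+R_{t,d}(\lambda_-)\bigr)\geq2\rho_d|G_d|\,v\,\Phi(-v\sqrt{x_dI}).
\end{equation}

Fix $Q>0$. The supremum in the statement is eventually at least the average of $\reg_n(A_n,\theta_n+z/\sqrt n)$ over $z\in[-Q,Q]$. Expand this average using \eqref{eq:identity} and \eqref{eq:integrals}. For each $u$ with $|z_0|<Q$, pair the points $z_0\pm v$, where $0<v<Q-|z_0|$. Fatou's lemma, \eqref{eq:pair} and $du=|G_d|\,dz_0/\alpha_d$ bound the lower limit from below by
\[
 \sum_d\frac{2\rho_dG_d^2}{\alpha_d}\cdot\frac1{2Q}\int_{-Q}^Q\int_0^{Q-|z_0|}v\,\Phi(-v\sqrt{x_dI})\,dv\,dz_0.
\]
As $Q\to\infty$, the $d$th term increases to $\rho_dG_d^2/(2\alpha_dx_dI)$. Monotone convergence completes the proof.
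\end{proof}

\begin{proposition}[Attainment]\label{prop:upper}
We have $\limsup_n\reg_n(\Aml,\theta_n)\leq\Gamma(\theta)$. If $\theta<1$, then $\reg_n(\Aml,\theta_n)\to\Gamma(\theta)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:accept} gives $s_d\geq\theta_nn/17$ for all $d$. For large $n$, the steps before $k_0$ therefore contain no mistakes. Moreover, $|t^{3/2}-\bar s^{3/2}|\geq\sqrt{\bar s}\,|t-\bar s|$ and $|t(u)-\bar s|\geq|u|\sqrt n-1$. Hence $1+|v_{t(u)}-v_{\bar s}|\geq c(1+|u|)/\Lambda_d$. By \eqref{eq:envelope} and Lemma~\ref{lem:parent}, both applied at $\theta_n$,
\begin{equation}\label{eq:dominate}
 \sqrt n\,R_{t(u),d}\leq Cd^{-5/4}(1+|u|)^{-2},
\end{equation}
with $C$ independent of $n$, $d$ and $u$.

Fix $d$ and $u\neq0$, and let $t=t(u)$. Then $\kappa(t)/n\to x_d$, and $\widehat z=\sqrt n(\widehat\theta_{\kappa(t)}-\theta_n)$ is tight. By Corollary~\ref{cor:local},
\[
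 \sqrt n\,\Delta_t(d;\theta_n)\to\alpha_du,\qquad
 \sqrt n\,\Delta_t(d;\widehat\theta_{\kappa(t)})=\alpha_du-G_d\widehat z+o_P(1).
\]
If $\theta<1$, Lemma~\ref{lem:lan} shows that the probability of disagreement tends to $\Phi(-\alpha_d|u|\sqrt{x_dI}/|G_d|)$, read as zero when $G_d=0$. If $\theta=1$, the truncation in that lemma can only move $\widehat z$ towards zero, so the same expression bounds the upper limit.

Theorem~\ref{thm:bounded} allows us to apply Lemma~\ref{lem:free} to $\Aml$. Thus $q_t(d)U_t(d)\to\rho_d$ in probability, and this variable is at most one. It follows that
\[
 \limsup_n\sqrt n\,R_{t(u),d}\leq\rho_d\alpha_d|u|\,\Phi\bigl(-\alpha_d|u|\sqrt{x_dI}/|G_d|\bigr),
\]
with convergence to the right-hand side when $\theta<1$. By \eqref{eq:integrals}, the right-hand side integrates over $u$ to $\rho_dG_d^2/(2\alpha_dx_dI)$. The bound \eqref{eq:dominate} justifies passing to the limit in the integral and in the sum over $d$.
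\end{proof}

\begin{theorem}[Minimax regret]\label{thm:exact}
The function $\Gamma$ is positive and bounded on $(0,1]$, and $\reg_n(\Aml,\theta)\to\Gamma(\theta)$ for $0<\theta<1$. For all $0<a<b\leq1$,
\[
 \lim_{n\to\infty}\mathfrak R_n([a,b])
 =\lim_{n\to\infty}\sup_{\theta\in[a,b]}\reg_n(\Aml,\theta)
 =\sup_{\theta\in[a,b]}\Gamma(\theta).
\]
On the full parameter range,
\[
 0<\sup_{\theta\in(0,1]}\Gamma(\theta)\leq\liminf_{n\to\infty}\mathfrak R_n\leq\sup_{n\geq8}\mathfrak R_n<\infty.
\]
\end{theorem}

\begin{proof}
Given $\theta\in[a,b]$, choose $\theta_n\to\theta$ with $\theta_n\pm n^{-1/4}\in[a,b]$ for large $n$. Proposition~\ref{prop:lower}, applied to policies within $1/n$ of the infimum, gives $\liminf_n\mathfrak R_n([a,b])\geq\Gamma(\theta)$. Together with Lemma~\ref{lem:nondeg} and Theorem~\ref{thm:bounded}, this proves the last display and the boundedness of $\Gamma$.

For the reverse inequality, choose $\theta_n\in[a,b]$ at which $\reg_n(\Aml,\cdot)$ is within $1/n$ of its supremum. Every subsequence has a further subsequence converging in $[a,b]$. Along it, Proposition~\ref{prop:upper} bounds the upper limit of the regret by $\sup_{[a,b]}\Gamma$. The pointwise limit is Proposition~\ref{prop:upper} with $\theta_n=\theta$.
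\end{proof}

\section{Discussion}

Learning the mixture parameter from a single tree costs a bounded expected number of edges, and no policy makes the worst-case cost vanish. The initial rejections of $\Aml$ are cheap because accepting at step $t$ never gains more than $15(t/n)^2$. They also avoid the early acceptances that make the regret of $\Ageo$ unbounded.

The constant in Theorem~\ref{thm:bounded} has not been optimised, and we have not evaluated $\Gamma$ numerically. The exact limit in Theorem~\ref{thm:exact} is proved for intervals bounded away from zero. On $[0,1]$ we determine the order of $\mathfrak R_n$ but do not prove that it converges. We expect its limit to involve parameters of order $n^{-1/3}$, for which the estimation error at time $\theta n$ is comparable with $\theta$ itself. Our results concern the constant-parameter family and leave the bound of \citet{gw2026} for arbitrary misspecification unchanged.

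\end{document}
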